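# Verifying the Zheng–Federgruen Algorithm Comes Down to Examining a Single Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Zheng and Federgruen (1991) on computing optimal $(s,S)$ policies. The assumptions are theirs: i.i.d. integer demands, backlogging, a fixed order cost $K>0$, and a quasiconvex one-period cost $G$ whose tails exceed its minimum by more than $K$. The proof fixes one optimal policy of least width and inspects the algorithm when it reaches that policy's order-up-to level. We also recover the original operation count, which takes a minimizer of $G$ as given and counts evaluations of $G$ separately. The search takes less than $13/6$ (hence less than 2.4) times the work of evaluating the single policy that spans the search range, and the worst-case ratio tends to 2.

---

An $(s,S)$ policy raises the inventory position to $S$ whenever it is at or below $s$. Its long-run average cost $c(s,S)$ can have several local minima. Veinott and Wagner (1965) therefore minimized it by enumeration within bounds, and Federgruen and Zipkin (1984) by policy iteration. Zheng and Federgruen (1991), hereafter ZF, showed that one monotone path through the $(s,S)$ plane suffices. Their Theorem 1 states that this path finds an optimal policy with at most 2.4 times the work of one specific policy evaluation.

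ZF prove this by showing that the algorithm is right at every step. They characterize the best reorder level for each $S$, show that the algorithm detects every improving $S$, and show that each update restores a best reorder level.

We show that one step is enough. An optimal policy $(a,b)$ of least width uses only inventory positions whose one-period cost is strictly below the optimal average cost $c^*$. The algorithm's reorder level excludes only positions whose one-period cost is at least $c^*$. So when the algorithm tries $S=b$, its trial policy covers all the positions of $(a,b)$. Any extra positions are cheaper than the best average cost found so far, and therefore cannot conceal an improvement. This argument needs no optimality property of the intermediate policies, nor even the fact that their costs decrease.

Several ingredients come from earlier work. We replace the cost ratio by a difference, the standard device of fractional programming (Dinkelbach 1967). Feng and Xiao (2000) built a different $(s,S)$ algorithm on this same auxiliary function; see also Chen and Feng (2006). The lower bound on the optimal order-up-to level is due to Veinott and Wagner, and we prove it by ZF's shifting argument. The upper bound $G(S^*)\le c^*$ is ZF's. The link between optimal policies and the level sets of $G$ also appears in Zheng (1991), Federgruen and Zheng (1992), van Foreest and Kilic (2023) and Hu (2026, Lemma 1). The algorithm, its implementation and the method of counting operations are ZF's. Our contribution is the reduction of the correctness proof to one comparison with a narrowest optimal policy.

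Section 1 gives the model and two identities. Section 2 constructs the policy $(a,b)$. Section 3 proves that the algorithm is correct and counts its operations. Section 4 comments on related models, and the Appendix compares the proof with earlier ones.

## 1. NOTATION AND PRELIMINARIES

Demands in successive periods are i.i.d. nonnegative integers, and shortages are backlogged. Let

- $p_j$ = the probability that a period's demand equals $j$, where $p_0<1$;
- $K$ = the fixed cost of an order, where $K>0$;
- $G(y)$ = the expected one-period cost at the integer inventory position $y$;
- $y^*$ = any minimizer of $G$.

As in ZF, $G$ is nonincreasing for $y\le y^*$ and nondecreasing for $y\ge y^*$, and its limits at $\pm\infty$ exceed $G(y^*)+K$. Thus only finitely many $y$ satisfy $G(y)\le G(y^*)+K$.

A *policy* is a pair of integers $s<S$, and its *width* is $S-s$. Its average cost is given by the standard formula (Veinott and Wagner 1965)

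$$c(s,S)=\frac{K+\sum_{j=0}^{S-s-1}m(j)\,G(S-j)}{M(S-s)},\qquad M(n)=\sum_{j=0}^{n-1}m(j). \tag{1}$$

Here $m$ is the renewal density: $m(j)=0$ for $j<0$, and

$$m(j)=\mathbf 1\{j=0\}+\sum_{l\ge0}p_l\,m(j-l). \tag{2}$$

In particular, $m\ge0$ and $m(0)=(1-p_0)^{-1}\ge1$.

Let $c^*=\inf_{s<S}c(s,S)$, and call a policy *optimal* if its cost is $c^*$. Under these assumptions, some $(s,S)$ policy minimizes the long-run average cost among all ordering rules (Veinott 1966). As in ZF, this is the reason for minimizing (1). None of the proofs below uses it.

For real $\gamma$ and arbitrary integers $s$ and $S$, define

$$F_\gamma(s,S)=K+\sum_{y>s}m(S-y)\,[G(y)-\gamma]. \tag{3}$$

By (1),

$$F_\gamma(s,S)=\begin{cases}M(S-s)\,[c(s,S)-\gamma], & s<S,\\ K, & s\ge S.\end{cases} \tag{4}$$

So for a policy, $F_\gamma(s,S)$ has the sign of $c(s,S)-\gamma$. For $s<S$ we have two identities, one for each end of the policy:

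$$F_\gamma(s,S)=m(S-s-1)\,[G(s+1)-\gamma]+F_\gamma(s+1,S), \tag{5}$$

$$F_\gamma(s,S)=[G(S)-\gamma]+\sum_{l\ge0}p_l\,F_\gamma(s,S-l). \tag{6}$$

The first separates the term $y=s+1$ in (3). The second follows by substituting (2) into (3) and using $\sum_l p_l=1$.

## 2. A NARROWEST OPTIMAL POLICY AND BOUNDS ON ITS LEVELS

**Lemma 1.** *There is an optimal policy $(a,b)$ with*

$$b\ge y^*,\qquad G(a+1)<c^*,\qquad G(b)<c^*.$$

**Proof.** Call a policy *lean* if every policy of smaller width costs strictly more. Let $(s,S)$ be lean, with cost $\gamma$. By (4), $F_\gamma(s,S)=0$, while $F_\gamma(s+1,S)>0$ and $F_\gamma(s,S-l)>0$ for all $l\ge1$. Since $m\ge0$ and $p_0<1$, identities (5) and (6) give

$$G(s+1)<\gamma\quad\text{and}\quad G(S)<\gamma. \tag{7}$$

Hence only finitely many lean policies cost at most $G(y^*)+K$. One of them is $(y^*-1,y^*)$, whose cost is $G(y^*)+K/m(0)$. Moreover, every policy is matched or beaten by a lean one, namely a narrowest policy among those costing no more. So the infimum $c^*$ is attained.

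Take an optimal policy $(a,b)$ of least width. If $b<y^*$, shifting it to $(a+1,b+1)$ keeps the weights in (1) and increases none of the values of $G$, so it remains optimal. We may therefore assume $b\ge y^*$. The policy is lean, so (7) holds with $\gamma=c^*$. ∎

Define ZF's upper bound

$$\bar S^*=\max\{y: G(y)\le c^*\}.$$

Lemma 1 and its proof give $G(y^*)<c^*\le G(y^*)+K$. Thus $\bar S^*$ is finite, and $y^*\le b\le\bar S^*$.

## 3. THE ALGORITHM AND ITS COMPLEXITY

ZF's algorithm keeps a current policy $(s,S^0)$ and its cost $c^0$.

```
Step 0.  s := y*
         repeat s := s − 1 until c(s, y*) ≤ G(s)
         s₀ := s;  S⁰ := y*;  c⁰ := c(s, y*);  S := y* + 1

Step 1.  while G(S) ≤ c⁰ do
             if c(s, S) < c⁰ then
                 S⁰ := S
                 while c(s, S) ≤ G(s + 1) do s := s + 1
                 c⁰ := c(s, S)
             S := S + 1
```

We call Step 0 *stage $y^*$*. For $S>y^*$, *stage $S$* is the execution of the *if* statement with that value of $S$. The next lemma records what the algorithm's own tests guarantee.

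**Lemma 2.** *Every stage that starts also ends. At the end of stage $S$ we have $c^0=c(s,S^0)$, $s<y^*$, and*

$$G(s)\ge c^*,\qquad G(s+1)<c^0\le c(s,S). \tag{8}$$

**Proof.** Consider Step 0. For $s<y^*$ and $\gamma=G(s)$, no term of the sum in $F_\gamma(s,y^*)$ is positive. Keeping only the term $y=y^*$ gives $F_\gamma(s,y^*)\le K+G(y^*)-G(s)$. This is negative for all sufficiently low $s$, so the loop stops, with $G(s)\ge c^0\ge c^*$.

Now take $\gamma=G(s+1)$. By (5), $F_\gamma(s,y^*)=F_\gamma(s+1,y^*)$. The latter is positive, because either $s+1=y^*$ or the stopping test failed at $s+1$. Hence $c^0>G(s+1)$.

Consider a later stage. If the *if* test fails, then $c^0\le c(s,S)$ and nothing changes. Otherwise, the inner loop moves $s$ only to levels where $G$ is at least the cost of some policy, and so at least $c^*$. Since $G(y^*)<c^*$, the loop stops before $s$ reaches $y^*$. Its exit condition is $G(s+1)<c(s,S)=c^0$. ∎

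**Lemma 3.** *The algorithm performs exactly the stages $y^*,\dots,\bar S^*$, and $c^0=c^*$ from the end of stage $b$ onward.*

**Proof.** For $y^*<S\le\bar S^*$ we have $G(S)\le c^*\le c^0$. So all the listed stages are performed, including stage $b$.

Consider the end of stage $b$. By Lemma 2, $G(y)\ge G(s)\ge c^*$ for all $y\le s$. Since $G(a+1)<c^*$, it follows that $s\le a$. For $s<y\le a$, quasiconvexity and (8) give

$$G(y)\le\max\{G(s+1),\,G(a+1)\}<c^0 .$$

Removing these levels from the sum (3) therefore cannot lower $F_{c^0}$. Since $c^0\le c(s,b)$, we obtain

$$0\le F_{c^0}(s,b)\le F_{c^0}(a,b)=M(b-a)\,(c^*-c^0). \tag{9}$$

Hence $c^0=c^*$. No later *if* test can succeed, so the outer loop stops at $S=\bar S^*+1$. ∎

This completes the proof of correctness.

### Complexity of the Algorithm

Let $s^*$ be the reorder level returned, and put

$$\Delta_1=\bar S^*-s_0,\qquad \Delta_2=y^*-s_0,\qquad \Delta_3=s^*-s_0 .$$

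Then $0\le\Delta_3<\Delta_2\le\Delta_1$. Every policy evaluated has width at most $\Delta_1$, and $G$ is needed only at the $\Delta_1+2$ points $s_0,\dots,\bar S^*+1$.

We follow ZF's accounting. An elementary operation is an arithmetic operation or a comparison. The increments of $s$ and $S$ are charged, while assignments, subscript calculations and the downward counter of Step 0 are not. Each value of $G$, $m$ and $M$ is computed when first needed and then stored. The work has four parts.

i. *Renewal values.* Computing $m(0)=M(1)$ takes 2 operations. For $j\ge1$, computing $m(j)=m(0)\sum_{l=1}^{j}p_l\,m(j-l)$ and then $M(j+1)$ takes $2j+1$. Since $j<\Delta_1$, the total is at most $\Delta_1^2+1$.

ii. *Step 0.* Each iteration adds one product to the numerator of (1), divides and compares. With the initialization of $S$, this makes $4\Delta_2+1$ operations.

iii. *Increases of $S$.* Stage $S>y^*$ evaluates (1) in $2(S-s)+1\le2(S-s_0)+1$ operations. At most four more are needed for the outer test, the *if* test, the first inner test and the increment of $S$. Including the final outer test, the total is at most
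$$1+\sum_{k=\Delta_2+1}^{\Delta_1}(2k+5)=1+(\Delta_1+1)^2-(\Delta_2+1)^2+4(\Delta_1-\Delta_2).$$

iv. *Increases of $s$.* The new numerator in (1) is a partial sum stored during the evaluation in iii. So each increase takes one addition, one division and one comparison, for a total of $3\Delta_3$.

The four bounds add up to

$$B=2(\Delta_1+1)^2+2(\Delta_1+1)-(\Delta_2+1)^2+3\Delta_3. \tag{10}$$

By comparison, evaluating the single value $c(s_0,\bar S^*)$ from (1) and (2) takes $(\Delta_1^2+1)+(2\Delta_1+1)$ operations. Let $R(n)$ be the largest ratio of the algorithm's operation count to this number, over all instances with $\Delta_1=n$.

We can now state ZF's theorem, with a slightly sharper part c.

**Theorem 1.** *Under the assumptions of Section 1 and the accounting above:*

a. *The algorithm terminates, its final policy $(s,S^0)$ is optimal, and $c^0=c^*$.*

b. *Given $y^*$, it uses at most $B$ elementary operations and $\Delta_1+2$ evaluations of $G$.*

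c. *Given $y^*$ and the required values of $G$, for every $n\ge1$,*
$$R(n)=\frac{2n^2+6n}{n^2+2n+2}<\frac{13}{6}<2.4,$$
*and hence $\lim_{n\to\infty}R(n)=2$.*

**Proof.** Part a follows from Lemmas 2 and 3, and part b is the count above.

For part c, let $\Delta_1=n$. Since $\Delta_3\le\Delta_2-1$, we have $(\Delta_2+1)^2-3\Delta_3\ge\Delta_2^2-\Delta_2+4\ge4$. Thus $B\le2n^2+6n$.

To attain this bound, let $G=0$ on $\{1,\dots,n\}$ and $G=2K$ elsewhere, and take $y^*=1$ and $p_1>0$. Then $s=s_0=0$ throughout Step 1, and $\bar S^*=n$. Every *if* test succeeds, because $c(0,S)=K/M(S)$ is strictly decreasing for $1\le S\le n$. So the counts i–iv are exact, with $\Delta_2=1$ and $\Delta_3=0$, and they total $2n^2+6n$.

Finally, $13(n^2+2n+2)-6(2n^2+6n)=(n-5)^2+1>0$. ∎

**Remark.** ZF write the ratio as a function of $\Delta_1$ alone. We have made this precise by taking the worst case, since the limit 2 does not hold along every sequence of instances. In the example above, choosing the minimizer $y^*=n$ gives $\Delta_1=n$ and only $n^2+4n+3$ operations, so the ratio tends to 1.

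## 4. CONTINUOUS REVIEW AND DISCOUNTING

ZF (Section 5) explain how certain continuous review and discounted models lead to an objective of the form (1). Our argument uses only (1), (2) and the stated assumptions on $G$, $K$ and $p$, so it applies to any such objective.

Discounting replaces $p$ by nonnegative weights whose sum is less than one. The right side of (6) then gains the positive term $K(1-\sum_l p_l)$. Identity (6) was used only to deduce $G(S)<\gamma$ in (7), and that deduction still holds. The algorithm therefore still minimizes (1) within $B$ operations.

## APPENDIX

### Comparison With Existing Proofs

ZF's correctness proof has three main components.

1. They characterize the best reorder level for a fixed $S$, using three inductions and an analysis of ties (their Lemmas 0 and 1 and Corollaries 1 and 2). Nothing of this kind is needed here.
2. They prove $G(S^*)\le c^*$ by constructing a policy with a randomized order-up-to level (their Lemma 2). Here the bound is a sign check in (6). Together with the matching check in (5), it also proves that an optimal policy exists.
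3. They show that one comparison detects any improving $S$ and that the inner loop finds a best reorder level for it (their Lemma 3). This is replaced by inequality (9), applied once.

The closest later work is that of Feng and Xiao, who use the function (3) to derive a different search. The function makes the first component easy, since for a fixed $\gamma$ a best reorder level lies where $G$ crosses $\gamma$. Rewriting ZF's proof in those terms would still involve showing that $c^0$ decreases, that $s$ tracks the crossing point of the current $c^0$, and that the current policy is best among all order-up-to levels examined so far. We avoid these claims by comparing $G(s)$ with the fixed number $c^*$. The inequality $G(s)\ge c^*$ can be read directly from the algorithm's tests, and it suffices because Lemma 1 makes $G(a+1)<c^*$ strict.

The short proofs of Zheng (1991) and van Foreest and Kilic concern the optimality of $(s,S)$ policies among all ordering rules, a different question from the correctness of this search.

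The detailed comparison above is with ZF's 1991 text. Our descriptions of the later journal papers rest on their abstracts or on recollection, and we have not consulted ZF's one-page correction of 1992. No proof here depends on any of them.
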